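# The best graph for spectral bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of a spectral bandit depends on its similarity graph, which the learner often has to build. Heavier edges lower the effective dimension but make the rewards less smooth. We determine how much can be gained from this trade-off. For any population of users, we define a *design dimension* $d_\star$ as the value of a semidefinite program. Whenever $d_\star\ge4$, the smallest minimax regret over all weighted graphs on which the users are smooth on average is $\Theta(\min\{T,\sqrt{d_\star T}\})$, with universal constants, and the program returns a graph that attains it. For $N$ items of intrinsic dimension $m$, this regret is $\Theta(\min\{T,\sqrt{NT},T^{1/2+m/4}\})$. From dimension two on, no graph improves on the empty graph by more than a constant factor. Below dimension two, the best graph gives sublinear regret for every $N$, even on instances where all nearest-neighbor graphs give linear regret. We also minimize the effective-dimension bounds of Kocák et al. (2020) over all graphs. Up to logarithmic factors, the minimum is determined by a penalized $k$-means cost, and it grows polynomially with $N$ in every positive dimension.

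## 1. Introduction

A *similarity graph* records which items a user is expected to rate alike. Spectral bandits (Valko et al., 2014; Kocák et al., 2020) use such a graph to recommend among $N$ items within $T\ll N$ rounds. Their guarantees involve two quantities: the effective dimension $d$ of the graph, and a bound $C$ on the Laplacian norm of the rewards. The best of these guarantees is $\widetilde O((1+C)\sqrt{dT})$. Its dependence on $d$ and $T$ is matched by a lower bound on disjoint cliques.

A *recommender system* is rarely given the graph. Kocák et al. (2020) factor a rating matrix and join each movie to its five nearest neighbors in the latent space. In their Section 7.6, they point out that changing the number of neighbors, the scale of the weights, or the regularization can improve performance considerably. Such changes move $d$ and $C$ in opposite directions, and the choice is left to tuning. A lower bound for one graph does not limit this kind of improvement, since the learner can switch to another graph.

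We therefore fix the users and let the learner choose any weighted graph on which they are smooth. We prove three results.

1. **The optimal regret over all graphs and all algorithms.** We determine it up to universal constants (Theorem 2). No method that relies only on bounds on the pairwise mean squared rating differences does better, whether or not it uses a graph.
2. **The limit of the effective dimension.** We determine, up to logarithmic factors, the smallest value that the bounds of Kocák et al. take on any graph (Theorem 5). It is attained by clustering the items and making each cluster a star.
3. **The limit of nearest-neighbor graphs.** We give items on a line for which every choice of the number of neighbors, the weight scale, and the regularization has linear minimax regret, while the best graph has regret $O(T^{5/8})$ (Proposition 20).

For $N\ge T$ items of intrinsic dimension $m$, the first two results give the following rates.

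| | $0<m<2$ | $m\ge2$ |
|---|---|---|
| Minimax regret on the best graph | $\Theta(T^{1/2+m/4})$ | $\Theta(T)$ |
| Smallest effective-dimension bound on any graph | $\widetilde\Theta\big(\sqrt T\,(NT)^{m/(2m+4)}\big)$ | $\widetilde\Omega(T)$ |

Sublinear regret independent of $N$, which is the goal of spectral bandits, is thus attainable exactly when $m<2$. Even then, the effective dimension cannot certify it.

## 2. Setting

Let $\mathcal V$ be a set of $N$ items and let $T\ge2$. A user is a reward function $f\in[-1,1]^{\mathcal V}$. In round $t$, an algorithm $\mathcal A$ picks $a_t\in\mathcal V$ and sees $f(a_t)+\varepsilon_t$. The $\varepsilon_t$ are independent standard Gaussians; the upper bounds only need 1-sub-Gaussian arms. The regret is
$$R_T(\mathcal A,f)\triangleq T\max_vf(v)-\mathbb E\sum_{t=1}^Tf(a_t).$$

A graph is a family $w$ of weights $w_{uv}\ge0$ on unordered pairs of items. Its Laplacian $\mathcal L_w$ satisfies
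$$f^{\mathsf T}\mathcal L_wf=S_w(f)\triangleq\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2 .$$
A *model* is a triple $(w,\lambda,C)$ with $\lambda,C\ge0$. We write $\Lambda\triangleq\mathcal L_w+\lambda I$ and $\|f\|_\Lambda^2\triangleq f^{\mathsf T}\Lambda f$. This is the norm of Kocák et al., expressed in the basis of the nodes. The minimax regret of the model is
$$R_T(w,\lambda,C)\triangleq\inf_{\mathcal A}\ \sup\big\{R_T(\mathcal A,f):f\in[-1,1]^{\mathcal V},\ \|f\|_\Lambda\le C\big\}.$$

A *population* is a distribution $P$ over users. It defines a distance between items,
$$\rho(u,v)=\rho_P(u,v)\triangleq\sqrt{\mathbb E_{f\sim P}(f(u)-f(v))^2}.$$
Distinct items may be at distance zero. A model is *admissible* if $\mathbb E_{f\sim P}\|f\|_\Lambda^2\le C^2$. In particular, a model is admissible if all the users satisfy its smoothness assumption. We study
$$R_T^{\rm graph}\triangleq\inf_{(w,\lambda,C)\text{ admissible}}R_T(w,\lambda,C),$$
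the best guarantee that follows from smoothness on any graph. We compare it with
$$R_T^{\rm pair}\triangleq\inf_{\mathcal A}\ \sup_{P':\,\rho_{P'}\le\rho}\ \mathbb E_{f\sim P'}R_T(\mathcal A,f),$$
the best average regret that can be guaranteed from the pairwise bounds $\rho$ by any means.

The regularizer can be absorbed into the graph. Let $\bar g$ be the mean of a function $g$ over $\mathcal V$, and put $w'_{uv}\triangleq w_{uv}+\lambda/N$. For every $g$ and every admissible model,
$$S_{w'}(g)=\|g-\bar g\|_\Lambda^2\le\|g\|_\Lambda^2,\qquad\text{and hence}\qquad\sum_{\{u,v\}}w'_{uv}\,\rho(u,v)^2\le C^2.\tag{1}$$

## 3. Related work

The lower bounds of Hanawal et al. (2015) and Kocák et al. (2020) use disjoint cliques. The strongest general lower bound that we know of is by Ma and Scarlett (2026). For every *fixed* nonconstant kernel, and so for every fixed model with $\lambda>0$, it matches the upper bound of Camilleri et al. (2021) up to logarithmic factors. It does not address which graph to choose, and its hard rewards depend on the kernel. We give one distribution of rewards that is hard for all admissible graphs at once, and we match it without logarithmic factors. The change of measure in Lemma 8 is the standard one (Auer et al., 2002), in a form close to that of Ma and Scarlett.

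For a fixed graph, Kocák and Garivier (2020) and Thaker et al. (2022) study best-arm identification. The constraint in our Definition 1 bounds what Thaker et al. call the effective number of plays. Herbster (2008) used covers in the resistance metric for online prediction. If every user is Lipschitz for $\rho$, then regret $\widetilde O(T^{(m+1)/(m+2)})$ is possible in every dimension (Kleinberg et al., 2008). Our results show that a Laplacian cannot express this stronger assumption. For $m=1$, our exponent $3/4$ is the known exponent of the Matérn-$1/2$ kernel on an interval (Scarlett et al., 2017).

**Graph construction with other objectives.** Sun et al. (2006) maximize the second Laplacian eigenvalue under a budget on $\sum w_{uv}\rho(u,v)^2$. The proof of Theorem 5 treats higher eigenvalues under the same budget. Ghosh et al. (2008) minimize the total effective resistance, and Kalofolias (2016) fits graphs to smooth signals. Large random neighborhood graphs are known to degenerate in dimension two and above (Nadler et al., 2009; von Luxburg et al., 2014). We find the same threshold for every graph, including graphs with long edges and arbitrary weights.

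**Tools.** Proposition 3 uses the chaining argument of Pisier (1983). Lemma 7 is a finite version of the duality between increment conditions and Sobolev-type inequalities (see Talagrand, 1990). Roots of random spanning forests were used as well-distributed nodes by Avena and Gaudillière (2018) and for smoothing by Pilavcı et al. (2021). Lemma 16 adapts the facility-location radii of Mettu and Plaxton (2003) and Bădoiu et al. (2005). Kelner et al. (2011) also bound higher eigenvalues with test functions built from a metric.

## 4. Graph design

This section states the two characterizations and proves the regret lower bound. The other proofs are in Section 6.

### 4.1 Design dimension

The value of a function at a node can be controlled either directly or through edges to other nodes. We put a price on both.

**Definition 1.** A *design* consists of a graph $w$ and node weights $n_v\ge0$ such that
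$$\mathcal L_w+\operatorname{diag}(n)\succeq e_ve_v^{\mathsf T}\qquad\text{for all }v\in\mathcal V.\tag{2}$$
Its *cost* is
$$\sum_vn_v+T\sum_{\{u,v\}}w_{uv}\,\rho(u,v)^2.$$
The **design dimension** $d_\star$ is the infimum of the costs of all designs.

Condition (2) says that $\max_vg(v)^2\le S_w(g)+\sum_un_ug(u)^2$ for every $g$. A constant $g$ shows that $d_\star\ge1$. The design $w=0$, $n=1$ shows that $d_\star\le N$.

**Theorem 2.** *For every population, $R_T^{\rm graph}$ and $R_T^{\rm pair}$ are both at most*
$$42\min\big\{T,\sqrt{d_\star T}\big\}.$$
*If $d_\star\ge4$, they are both at least*
$$\tfrac1{16}\min\big\{T,\sqrt{d_\star T}\big\}.$$

The design dimension can be estimated from the geometry of the items. Let $M(\epsilon)$ be the largest number of items whose pairwise distances are all at least $\epsilon$.

**Proposition 3.** *Let $b_j\triangleq2^{-j}\sqrt{M(2^{-j}/\sqrt T)}$. Then*
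$$\tfrac12\max_{j\ge0}b_j\ \le\ \sqrt{d_\star}\ \le\ 2\sum_{j\ge0}b_j.$$

### 4.2 The smallest effective dimension

Let $\lambda>0$, let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\Lambda$, and let $K$ be the number of components of the graph. The effective dimension of Kocák et al. (2020) is
$$d\triangleq\left\lceil\frac{\Gamma}{\log(1+T/(K\lambda))}\right\rceil,\qquad\Gamma\triangleq\max_{t_i\ge0,\ \sum_it_i=T}\ \sum_{i=1}^N\log\Big(1+\frac{t_i}{\lambda_i}\Big).$$
Put
$$\Phi(w,\lambda,C)\triangleq(1+C^2)\,d\,\log\Big(1+\frac T{K\lambda}\Big).$$
At unit noise level, the regret bounds that they state for SpectralUCB, SpectralTS, and SpectralEliminator are each at least $\sqrt{\Phi T}$. The last one is $\widetilde O(\sqrt{\Phi T})$. Optimizing their guarantees over the graph therefore amounts to minimizing $\Phi$.

**Definition 4.** The **$k$-means dimension** is
$$d_{\rm km}\triangleq\min_{\emptyset\ne U\subseteq\mathcal V}\Big\{|U|+T\sum_v\rho(v,U)^2\Big\}.$$

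**Theorem 5.** *Every population has an admissible model whose graph is a disjoint union of stars and for which*
$$\Phi\le9\,d_{\rm km}\log(1+NT).$$
*If $d_{\rm km}>640$, then every admissible model with $\lambda>0$ has*
$$\Phi\ge\frac{d_{\rm km}}{2000\log d_{\rm km}}.$$

We always have $d_\star\le2d_{\rm km}$. To see this, set $n_u=2$ on $U$ and join every other item to a nearest point of $U$ with weight $2$. Section 7 shows that the ratio $d_{\rm km}/d_\star$ can grow polynomially with $N$.

### 4.3 Lower bound

The hard rewards come from the dual of the design problem.

**Definition 6.** A *$D$-peak* is a random function $h:\mathcal V\to[0,1]$, with finitely many possible outcomes, such that $\max_vh(v)=1$ and, for all items $u,v$,
$$\mathbb E\,h(u)^2\le\frac1D,\qquad\mathbb E(h(u)-h(v))^2\le\frac{T\rho(u,v)^2}D.$$

**Lemma 7.** *The largest $D$ for which a $D$-peak exists is $d_\star$.*

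**Proof.** Given a $D$-peak and a design, (2) implies $1\le S_w(h)+\sum_un_uh(u)^2$. Taking expectations shows that the design costs at least $D$. Thus $D\le d_\star$.

For the converse, note that the program in Definition 1 is strictly feasible, for example at $n=2$, $w=1$. By strong duality, there are matrices $Y_z\succeq0$, indexed by $z\in\mathcal V$, such that for all $u,v$,
$$\sum_z(Y_z)_{zz}=d_\star,\qquad\sum_z(Y_z)_{uu}\le1,\qquad\sum_z(e_u-e_v)^{\mathsf T}Y_z(e_u-e_v)\le T\rho(u,v)^2.$$
Draw $z$ with probability $(Y_z)_{zz}/d_\star$ and put $g\triangleq Y_ze_z/(Y_z)_{zz}$, so that $g(z)=1$. By Cauchy–Schwarz, $(x^{\mathsf T}g)^2\le x^{\mathsf T}Y_zx/(Y_z)_{zz}$ for every vector $x$. Therefore
$$\mathbb E(x^{\mathsf T}g)^2\le\frac1{d_\star}\sum_zx^{\mathsf T}Y_zx.$$
The choices $x=e_u$ and $x=e_u-e_v$ give the two moment bounds for $g$. Both pass to $h\triangleq\min\{1,|g|\}$, which is therefore a $d_\star$-peak. ∎

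**Lemma 8.** *Let $D\ge4$. Let $h:\mathcal V\to[0,1]$ be a random function with finitely many outcomes, with $\max_vh(v)=1$ and $\mathbb Eh(u)^2\le1/D$ for all $u$. Put*
$$\Delta\triangleq\min\big\{1,\tfrac14\sqrt{D/T}\big\},\qquad f\triangleq\Delta(h-\bar h).$$
*Then every algorithm has $\mathbb E_hR_T(\mathcal A,f)\ge\frac5{16}\Delta T$. If a model satisfies $\mathbb E\|h-\bar h\|_\Lambda^2\le TC^2/D$, then*
$$R_T(w,\lambda,C)\ge\tfrac14\Delta T\ge\tfrac1{16}\min\big\{T,\sqrt{DT}\big\}.$$

**Proof.** The function $f$ takes values in $[-1,1]$. Since $h\ge0$ and $\mathbb E\bar h^2\le1/D$,
$$\mathbb Ef(u)^2\le\Delta^2\,\mathbb E\big[h(u)^2+\bar h^2\big]\le\frac{2\Delta^2}D\le\frac1{8T}.$$
Let $\mathbb P_f$ and $\mathbb P_0$ be the laws of the interaction under $f$ and under the zero function. Put $Z\triangleq\frac1T\sum_th(a_t)\in[0,1]$, so that $R_T(\mathcal A,f)=\Delta T(1-\mathbb E_fZ)$.

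Under $\mathbb P_0$, the actions are independent of $h$. Hence
$$\mathbb E_h\mathbb E_0Z\le\frac1{\sqrt D}\le\frac12,\qquad\mathbb E_h\mathrm{KL}(\mathbb P_0\|\mathbb P_f)=\frac12\,\mathbb E_h\mathbb E_0\sum_tf(a_t)^2\le\frac1{16}.$$
The inequalities of Pinsker and Jensen give $\mathbb E_h\mathbb E_fZ\le\frac12+\sqrt{1/32}\le\frac{11}{16}$. This proves the first claim.

Under the additional assumption, $\mathbb E\|f\|_\Lambda^2\le C^2/16$. By Markov's inequality, the event $\|f\|_\Lambda>C$ has probability at most $1/16$. The regret never exceeds $\Delta T$, so this event contributes at most $\Delta T/16$ to the average. Some outcome with $\|f\|_\Lambda\le C$ therefore has regret at least $\Delta T/4$. ∎

**Proof of the lower bounds in Theorem 2.** Let $h$ be a $d_\star$-peak. For any admissible model, (1) gives
$$\mathbb E\|h-\bar h\|_\Lambda^2=\sum_{\{u,v\}}w'_{uv}\,\mathbb E(h(u)-h(v))^2\le\frac{TC^2}{d_\star}.$$
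The second claim of Lemma 8 now bounds $R_T^{\rm graph}$. The law of $f$ is a population whose distances are at most $\Delta\sqrt{T/d_\star}\,\rho\le\rho$, so the first claim bounds $R_T^{\rm pair}$. ∎

**Remark 9.** Two-sided estimates of the distances do not change the rate. Mix $P$ with the law of $f$, giving the latter weight $\eta$. The squared distances of the mixture lie between $(1-\eta)\rho^2$ and $\rho^2$. On the mixture, every algorithm has average regret at least $\frac\eta{16}\min\{T,\sqrt{d_\star T}\}$.

## 5. Algorithms

We give two ways to use a design. The first attains Theorem 2. The second shows that an algorithm of Kocák et al. comes within logarithmic factors once it is given the right graph.

### 5.1 ForestMOSS

The algorithm draws a small random set of items from the design. It then runs the minimax multi-armed bandit algorithm MOSS (Audibert and Bubeck, 2009) on that set.

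> **Algorithm 1: ForestMOSS**
>
> **Input:** a design $(w,n)$ and the horizon $T$.
>
> 1. Add a node $o$ to the graph $w$, and join it to each item $u$ with weight $n_u$.
> 2. Draw a spanning tree with probability proportional to the product of its edge weights.
> 3. Let $U$ be the set of neighbors of $o$ in this tree.
> 4. Run MOSS on $U$ for $T$ rounds. If $|U|>T$, play arbitrarily in $U$.

**Theorem 10.** *For every design and every $f\in[-1,1]^{\mathcal V}$, the regret of ForestMOSS is at most*
$$41\sqrt{T\sum\nolimits_vn_v}+T\sqrt{S_w(f)}.$$

The algorithm needs no bound on the smoothness of the individual user.

### 5.2 SpectralEliminator on the designed graph

**Proposition 11.** *Let $(w,n)$ be a design of cost $D$. The model $\big((T/D)w,\,1/N,\,\sqrt2\big)$ is admissible. For any $t\le T$ and any items $a_1,\dots,a_t$, its matrix $\Lambda$ satisfies*
$$\log\frac{\det\big(\Lambda+\sum_{s\le t}e_{a_s}e_{a_s}^{\mathsf T}\big)}{\det\Lambda}\le D\,(2+\log(NT)).$$

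In the analysis of SpectralEliminator by Kocák et al., the effective dimension serves only to bound this log-determinant. Substituting Proposition 11 with $D\le2d_\star$ turns their bound into $\widetilde O(\sqrt{d_\star T})$. The gap between Theorems 2 and 5 is therefore a loss of the effective-dimension analysis, and the algorithm itself does not incur it.

### 5.3 Computing the graph

Definition 1 is a semidefinite program of size polynomial in $N$, and it is solved once for the whole population. Rough estimates of $\rho$ suffice, since multiplying the distances by factors in $[1,c]$ multiplies each cost by a factor in $[1,c^2]$.

The graph can also be made sparse. By Batson et al. (2012), every graph $w$ has a reweighted subgraph $\tilde w$ with $O(N)$ edges and $\mathcal L_w\preceq\mathcal L_{\tilde w}\preceq2\mathcal L_w$. Then $(\tilde w,n)$ is a design. Its cost is at most twice that of $(w,n)$, because $\sum\tilde w_{uv}\rho(u,v)^2=\mathbb E_PS_{\tilde w}(f)$.

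## 6. Analysis

After two known results (Section 6.1), we prove the regret upper bounds (Sections 6.2 and 6.3), the packing estimates (Section 6.4), and Theorem 5 (Section 6.5).

### 6.1 Preliminaries

**Lemma 12** (Lattimore and Szepesvári, 2020, Theorem 9.1). *On $k\le T$ arms with 1-sub-Gaussian noise, the regret of MOSS is at most $39\sqrt{kT}$ plus the sum of the gaps of the arms.*

**Lemma 13** (Wilson, 1996). *In a finite connected weighted graph, draw a spanning tree with probability proportional to the product of its weights. The path from $v$ to $o$ in this tree has the law of the loop erasure of the weighted random walk started at $v$ and stopped at $o$.*

### 6.2 Regret bound of ForestMOSS

**Lemma 14.** *The set $U$ of Algorithm 1 satisfies $\mathbb E|U|\le\sum_vn_v$ and, for every $f$,*
$$\max_{\mathcal V}f-\mathbb E\max_Uf\le\sqrt{S_w(f)}.$$

**Proof.** Let $A\triangleq\mathcal L_w+\operatorname{diag}(n)$. Averaging (2) over $v$ gives $A\succeq I/N$. Thus $A$ is invertible and the graph with $o$ added is connected. Condition (2) also gives $(A^{-1})_{vv}\le1$.

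Let $\pi(v)\in U$ be the last item on the tree path from $v$ to $o$. Loop erasure keeps the last step of a walk stopped at $o$. By Lemma 13, $\pi(v)$ is therefore distributed as the last item visited by the walk from $v$.

Fix $u$ and put $p(v)\triangleq\mathbb P(\pi(v)=u)$. Conditioning on the first step of the walk gives
$$\Big(n_v+\sum_zw_{vz}\Big)p(v)=n_u\mathbf 1\{v=u\}+\sum_zw_{vz}\,p(z).$$
This reads $Ap=n_ue_u$, so $\mathbb P(\pi(v)=u)=(A^{-1})_{vu}n_u$. Since $u\in U$ exactly when $\pi(u)=u$,
$$\mathbb E|U|=\sum_u(A^{-1})_{uu}n_u\le\sum_un_u.$$

Now let $v$ maximize $f$, and put $x\triangleq A^{-1}e_v$. Then
$$f(v)-\mathbb Ef(\pi(v))=x^{\mathsf T}(A-\operatorname{diag}(n))f=x^{\mathsf T}\mathcal L_wf\le\sqrt{S_w(x)S_w(f)}.$$
Finally, $S_w(x)\le x^{\mathsf T}Ax=(A^{-1})_{vv}\le1$. ∎

**Proof of Theorem 10.** Given $U$, the regret relative to the best item of $U$ is at most $41\sqrt{|U|T}$. For $|U|\le T$, this follows from Lemma 12, since every gap is at most $2$. For $|U|>T$, it follows from the trivial bound $2T$. Add $T(\max_{\mathcal V}f-\max_Uf)$, take expectations, and apply Jensen's inequality and Lemma 14. ∎

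**Proof of the upper bounds in Theorem 2.** Let $(w,n)$ be a design of cost $D$. The model $(w,0,\sqrt{D/T})$ is admissible, and Theorem 10 bounds its minimax regret by $42\sqrt{DT}$. If $\rho_{P'}\le\rho$, then $\mathbb E_{P'}S_w(f)\le D/T$. By Jensen's inequality, the average regret of ForestMOSS over $P'$ obeys the same bound. Let $D\downarrow d_\star$, and recall that no regret exceeds $2T$. ∎

### 6.3 Log-determinant of the designed graph

**Proof of Proposition 11.** The model is admissible because
$$\mathbb E_P\|f\|_\Lambda^2\le\frac TD\sum_{\{u,v\}}w_{uv}\rho(u,v)^2+1\le2.$$
Put $J\triangleq(T/D)\operatorname{diag}(n)$ and $X\triangleq\sum_{s\le t}e_{a_s}e_{a_s}^{\mathsf T}$. Both matrices are diagonal, nonnegative, and of trace at most $T$.

Let $A$ be as in Lemma 14. For $0<r\le1$, we have $\Lambda+rJ\succeq I/N$ and $\Lambda+rJ\succeq r(T/D)A$. The diagonal entries of $(\Lambda+rJ)^{-1}$ are thus at most $\min\{N,D/(rT)\}$. Using $D\ge1$,
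$$\log\frac{\det(\Lambda+J)}{\det\Lambda}=\int_0^1\operatorname{tr}\big((\Lambda+rJ)^{-1}J\big)\,dr\le\int_0^1\min\Big\{NT,\frac Dr\Big\}\,dr\le D(1+\log(NT)).$$
It remains to add
$$\log\frac{\det(\Lambda+X)}{\det(\Lambda+J)}\le\log\frac{\det(\Lambda+J+X)}{\det(\Lambda+J)}\le\operatorname{tr}\big((\Lambda+J)^{-1}X\big)\le D.\qquad∎$$

### 6.4 Packing estimates

**Lemma 15.** *For every $\epsilon>0$, we have $d_\star\ge M(\epsilon)\min\{1,T\epsilon^2/4\}$.*

**Proof.** Take $M=M(\epsilon)$ items $v_i$ with pairwise distances at least $\epsilon$. The tents
$$h_i(u)\triangleq\max\{0,\,1-2\rho(u,v_i)/\epsilon\}$$
have disjoint supports. We claim that $\sum_i|h_i(u)-h_i(v)|\le2\rho(u,v)/\epsilon$. This is clear if at most one tent is nonzero on $\{u,v\}$. Otherwise $h_i(u)>0$ and $h_l(v)>0$ for some $i\ne l$, and the sum equals
$$\frac2\epsilon\big(\epsilon-\rho(u,v_i)-\rho(v,v_l)\big)\le\frac2\epsilon\,\rho(u,v).$$
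A uniformly chosen tent $h$ therefore satisfies $\mathbb Eh(u)^2\le1/M$ and $\mathbb E(h(u)-h(v))^2\le4\rho(u,v)^2/(M\epsilon^2)$. Apply Lemma 7. ∎

**Proof of Proposition 3.** Put $\epsilon_j\triangleq2^{-j}/\sqrt T$. The lower bound is Lemma 15 with $\epsilon=\epsilon_j$.

For the upper bound, let $\mathcal V_j$ be a maximal set with pairwise distances at least $\epsilon_j$. For $j\ge1$, map each $v\in\mathcal V_j$ to a point $\sigma_j(v)\in\mathcal V_{j-1}$ within distance $\epsilon_{j-1}$. For large $j_0$, every item is at distance zero from $\mathcal V_{j_0}$. A $d_\star$-peak $h$ therefore satisfies, almost surely,
$$1=\max_{\mathcal V_{j_0}}h\le\max_{\mathcal V_0}h+\sum_{j=1}^{j_0}\max_{v\in\mathcal V_j}|h(v)-h(\sigma_j(v))|.$$
Take expectations and use $\mathbb E\max_i|X_i|\le(\sum_i\mathbb EX_i^2)^{1/2}$. This gives
$$1\le\sqrt{\frac{M(\epsilon_0)}{d_\star}}+\sum_{j\ge1}\sqrt{\frac{M(\epsilon_j)\,T\epsilon_{j-1}^2}{d_\star}}\le\frac2{\sqrt{d_\star}}\sum_{j\ge0}b_j.\qquad∎$$

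### 6.5 Effective dimension over all graphs

We must show that every admissible graph has on the order of $d_{\rm km}$ small eigenvalues. We do so with one positive semidefinite matrix that has large trace, bounded norm, and a small inner product with every admissible Laplacian. It is built from Gaussian kernels whose bandwidth follows the local density of the items.

Let $\tau\triangleq\sqrt T\rho$ and define
$$s_v\triangleq\sup\big\{s>0:\ s^2\,|\{u:\tau(u,v)<s\}|\le1\big\},\qquad\Sigma\triangleq\sum_vs_v^2.$$
Then $0<s_v\le1$, and
$$|\{u:\tau(u,v)<s\}|\le s^{-2}\ \text{ for }0<s<s_v,\qquad|\{u:\tau(u,v)\le s_v\}|\ge s_v^{-2}.\tag{3}$$
The open ball of radius $s-\tau(u,v)$ around $u$ lies in the open ball of radius $s$ around $v$. It follows that $|s_u-s_v|\le\tau(u,v)$.

**Lemma 16.** $d_{\rm km}\le8\Sigma$.

**Proof.** Start from $U=\emptyset$ and scan the items in nondecreasing order of $s_v$. Add $v$ to $U$ if $\tau(v,U)>2s_v$, where $\tau(v,\emptyset)=\infty$. At the end, $\sum_v\tau(v,U)^2\le4\Sigma$.

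For $c\in U$, let $B_c\triangleq\{u:\tau(u,c)\le s_c\}$. These balls are disjoint, because a later center $c'$ has $\tau(c,c')>2s_{c'}\ge s_c+s_{c'}$.

Every $u\in B_c$ has $s_u>s_c/2$. Otherwise $u$ would have been scanned before $c$, and would by then have had a center within $2s_u\le s_c$. That center would be within $2s_c$ of $c$, so $c$ would not have been added.

By (3), $\sum_{u\in B_c}s_u^2\ge1/4$. Summing over $c$ gives $|U|\le4\Sigma$. ∎

**Lemma 17.** *Suppose that $\Sigma>80$, and put $\ell\triangleq\log(2\Sigma)$. There is a matrix $H\succeq0$ such that, for all $u,v$,*
$$\operatorname{tr}H\ge\Sigma/8,\qquad\|H\|\le5,\qquad H_{uu}+H_{vv}-2H_{uv}\le10\,\ell\,\tau(u,v)^2.$$

**Proof.** For $j\in\mathbb Z$, let
$$\phi_j(v)\triangleq\max\big\{0,\ \min\{s_v-2^j,\ 2^{j+2}-s_v\}\big\}.$$
Each $\phi_j$ is 1-Lipschitz for $\tau$ and at most $\frac32\cdot2^j$. It is nonzero only where $2^j<s_v<2^{j+2}$, so at most two of the $\phi_j$ are nonzero at any item.

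If $s_v=2^ix$ with $2\le x<4$, then $\sum_j\phi_j(v)=2^i\min\{2x-3,2\}$, which lies in $[s_v/2,s_v]$. Consequently,
$$s_v^2/8\le\sum_j\phi_j(v)^2\le s_v^2.\tag{4}$$
Define
$$H_{uv}\triangleq\sum_j\phi_j(u)\phi_j(v)\exp\big(-\ell\,4^{-j}\tau(u,v)^2\big).$$
The distance $\tau$ is induced by the norm of $L^2(P)$, and Gaussian kernels on a Hilbert space are positive semidefinite. Hence $H\succeq0$. The trace bound follows from (4).

For the third claim, write $\tau=\tau(u,v)$. Then
$$H_{uu}+H_{vv}-2H_{uv}=\sum_j(\phi_j(u)-\phi_j(v))^2+2\sum_j\phi_j(u)\phi_j(v)\big(1-e^{-\ell4^{-j}\tau^2}\big).$$
The first sum has at most four nonzero terms, each at most $\tau^2$. The second has at most two, each at most $\frac94\ell\tau^2$. The total is at most $(4+9\ell)\tau^2\le10\ell\tau^2$, since $\ell>4$.

For the norm, we have $0\le H\le H'+H''$ entrywise, where
$$H'_{uv}\triangleq\sum_j\phi_j(u)\phi_j(v)\mathbf 1\{\tau(u,v)<2^j\},\qquad H''\triangleq e^{-\ell}\sum_j\phi_j\phi_j^{\mathsf T}.$$
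If $\phi_j(v)>0$, then $2^j<s_v$. By (3), the index $j$ then contributes at most $\frac94 4^j\cdot4^{-j}$ to the sum of row $v$ of $H'$. All row sums of this symmetric nonnegative matrix are thus at most $9/2$, and so $\|H'\|\le9/2$. By (4), $\|H''\|\le\operatorname{tr}H''\le e^{-\ell}\Sigma=1/2$. The operator norm is monotone on entrywise nonnegative matrices, so $\|H\|\le5$. ∎

**Proof of Theorem 5.** *Lower bound.* By Lemma 16, $\Sigma\ge d_{\rm km}/8>80$. Put $k\triangleq\lceil\Sigma/80\rceil$. Since $\Sigma\le N$, we have $2\le k\le N$.

Fix an admissible model and let $w'$ be as in (1). The eigenvalues of $\mathcal L_{w'}$ are $0,\lambda_2,\dots,\lambda_N$. Let $q_1,\dots,q_N$ be corresponding orthonormal eigenvectors. With $H$ from Lemma 17,
$$\operatorname{tr}(\mathcal L_{w'}H)\ge\lambda_k\sum_{i\ge k}q_i^{\mathsf T}Hq_i\ge\lambda_k\big(\operatorname{tr}H-5(k-1)\big)\ge\frac{\lambda_k\Sigma}{16}.$$
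On the other hand, (1) gives
$$\operatorname{tr}(\mathcal L_{w'}H)=\sum_{\{u,v\}}w'_{uv}(H_{uu}+H_{vv}-2H_{uv})\le10\,\ell\,TC^2.$$
Therefore $TC^2/\lambda_k\ge\Sigma/(160\ell)$.

Choose $t_1=\dots=t_k=T/k$ in the definition of $\Gamma$, and use $\log(1+x)\ge(\log2)\min\{1,x\}$. We get
$$\Phi\ge(1+C^2)\Gamma\ge(\log2)\min\Big\{k,\frac{TC^2}{\lambda_k}\Big\}\ge\frac{(\log2)\,\Sigma}{160\log(2\Sigma)}\ge\frac{d_{\rm km}}{2000\log d_{\rm km}}.$$
The last step uses $\Sigma\ge d_{\rm km}/8$ and the fact that $x/\log(2x)$ increases for $x\ge80$.

*Upper bound.* Let $U$ attain $d_{\rm km}$. Join each item outside $U$ to a nearest point of $U$ with weight $\nu\triangleq T/d_{\rm km}$, and take $\lambda=1/N$. Then
$$\mathbb E_P\|f\|_\Lambda^2\le\nu\sum_v\rho(v,U)^2+1\le2,$$
so the model with $C^2=2$ is admissible.

The graph consists of $K=|U|\le d_{\rm km}$ stars, and its nonzero Laplacian eigenvalues are at least $\nu$. Hence $\Gamma\le K\log(1+NT)+T/\nu$. Allowing for the ceiling in the definition of $d$,
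$$\Phi\le3\big((K+1)\log(1+NT)+d_{\rm km}\big)\le9\,d_{\rm km}\log(1+NT).\qquad∎$$

## 7. Examples

We now evaluate both dimensions, and examine the two ingredients of the experiments of Kocák et al.: low-rank ratings and nearest-neighbor graphs.

### 7.1 Items of intrinsic dimension $m$

For real $m>0$, call the items *$m$-regular* with constant $\kappa\ge1$ if, for all $v$ and all $0<\epsilon\le1$,
$$\kappa^{-1}(1+N\epsilon^m)\le|\{u:\rho(u,v)\le\epsilon\}|\le\kappa(1+N\epsilon^m).$$

**Corollary 18.** *Suppose that the items are $m$-regular and that $\min\{N,T\}$ is large enough in terms of $m$ and $\kappa$. Then, with constants depending only on $m$ and $\kappa$,*
$$R_T^{\rm graph}=\Theta\big(\min\{T,\ \sqrt{NT},\ T^{1/2+m/4}\}\big),\qquad d_{\rm km}=\Theta\big(\min\{N,\ (NT)^{m/(m+2)}\}\big).$$

**Proof.** Around a maximal $\epsilon$-separated set, the balls of radius $\epsilon/3$ are disjoint and those of radius $\epsilon$ cover $\mathcal V$. Thus $M(\epsilon)=\Theta(\min\{N,\epsilon^{-m}\})$ for $\epsilon\le1$, and
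$$b_j=\Theta\big(2^{-j}\min\{\sqrt N,\ 2^{jm/2}T^{m/4}\}\big).$$
For $m<2$, the sum of the $b_j$ is $O(b_0)$, and Proposition 3 gives $d_\star=\Theta(\min\{N,T^{m/2}\})$. For $m\ge2$, it gives $d_\star=\Omega(\min\{N,T\})$, while $d_\star\le N$ always holds. In both cases, Theorem 2 yields the first formula.

For the second, $U=\mathcal V$ gives $d_{\rm km}\le N$. A maximal $\epsilon$-separated set with $\epsilon=(NT)^{-1/(m+2)}$ gives $d_{\rm km}=O((NT)^{m/(m+2)})$.

Conversely, if $|U|\ge N/(4\kappa)$, then the objective is $\Omega(N)$. If $k=|U|<N/(4\kappa)$, then the balls of radius $(4\kappa k)^{-1/m}$ around $U$ contain at most $N/2$ items. The objective is then at least
$$k+\tfrac12NT(4\kappa k)^{-2/m}=\Omega\big((NT)^{m/(m+2)}\big).\qquad∎$$

For evenly spaced items on a line with $N\ge T$, the best graph has regret $\Theta(T^{3/4})$. The smallest effective-dimension bound over all graphs is $\widetilde\Theta(N^{1/6}T^{2/3})$, which reaches $T$ at about $N=T^2$.

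### 7.2 Low-rank ratings

Let the latent vectors $x_v$ form a regular grid in $[0,1]^m$. Let $f(v)=\langle\theta,x_v\rangle$, with $\theta$ uniform on the sphere of radius $1/\sqrt m$. Then $\rho(u,v)=\|x_u-x_v\|/m$, and the items are $m$-regular.

A linear bandit algorithm that knows the latent vectors has regret $\widetilde O(m\sqrt T)$ (Abbasi-Yadkori et al., 2011). By Corollary 18, already at rank two every admissible model has minimax regret $\Omega(\min\{T,\sqrt{NT}\})$. This is the rate of $N$ unrelated arms.

**Remark 19.** The obstruction persists if the learner only competes with the top items and not with the single best one. Let $m\ge2$ and $T\le N$, with $T$ large. Apply Lemma 8 to the tents of Lemma 15 with $\epsilon=T^{-1/m}$, so that $D=\Omega(T)$ and $\Delta=\Omega(1)$. The $\Omega(N/T)$ items within $\epsilon/16$ of the center of a tent have rewards within $\Delta/8$ of the best. The regret relative to the worst of them is still at least $\Delta T/8$.

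### 7.3 Nearest-neighbor graphs

Let $T=2^j\ge4$ and $N=2^r\ge16T^4$. Place the items at the points $x=\sum_{i=1}^r3\beta_i4^{-i}$, for $\beta\in\{0,1\}^r$. The users are $f(x)=x$ and $f(x)=-x$, so $\rho$ is the usual distance on the line.

The $k$-nearest-neighbor graph joins two items if either is among the $k$ nearest to the other. The $\epsilon$-graph joins two items if their distance is at most $\epsilon$. In both, all edges carry a common weight, which may be any positive number.

**Proposition 20.** *For these users, $R_T^{\rm graph}=O(T^{5/8})$. Every admissible model on a $k$-nearest-neighbor graph or an $\epsilon$-graph has minimax regret at least $T/16$, for every $k$, $\epsilon$, common weight, and $\lambda$.*

**Proof.** A *block of level $i$* consists of the $N2^{-i}$ items with given $\beta_1,\dots,\beta_i$. Its diameter is less than $4^{-i}$, and its distance to every other item is more than $2\cdot4^{-i}$. The items are therefore $\frac12$-regular with a universal constant, and Corollary 18 gives the first claim.

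Half of the items have $x\ge3/4$, so $\|f\|_2^2\ge N/4$ for both users. There are $T$ blocks of level $j$. We distinguish two cases.

*Case 1: $k<N/T$, or $\epsilon\le4^{-j}$.* No edge joins two blocks of level $j$. Let $h$ be the indicator of a uniformly chosen such block. Then $\mathbb Eh(u)^2=1/T$ and
$$\|h\|_\Lambda^2=\lambda N/T\le\lambda N/4\le C^2.$$

*Case 2: $k\ge N/T$, or $\epsilon>4^{-j}$.* Every item has at least $N/T-1$ neighbors, and at most $N/(2T)-1$ of them share its block of level $j+1$. At least half of its edges are thus longer than $1/(2T^2)$. Writing $\deg(v)$ for the weighted degree, admissibility gives
$$C^2\ge\frac1{16T^4}\sum_v\deg(v)+\frac{\lambda N}4\ge\frac1N\sum_v\deg(v)+\lambda.$$
Let $h$ be the indicator of a uniformly chosen item. The right-hand side equals $\mathbb E\|h\|_\Lambda^2$, and $\mathbb Eh(u)^2=1/N\le1/T$.

In both cases, (1) gives $\mathbb E\|h-\bar h\|_\Lambda^2\le C^2$, and Lemma 8 applies with $D=T$. ∎

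## 8. Conclusion

We determined how far the guarantees of spectral bandits can be improved by choosing the graph. The optimal regret is governed by the design dimension up to universal constants, and it is attained on a sparse graph computed from pairwise rating differences. The effective dimension cannot go below a $k$-means cost by more than logarithmic factors, and nearest-neighbor graphs can lose all of the available gain. From intrinsic dimension two on, no graph gives a gain.

Our lower bounds concern the worst reward that a smoothness assumption allows. They do not say that spectral algorithms perform badly on a particular dataset. They show that good performance with $T\ll N$ on items of dimension two or more cannot be derived from Laplacian smoothness alone.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

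J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

L. Avena and A. Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability*, 2018.

M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. *ICALP*, 2005.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

A. Ghosh, S. Boyd, and A. Saberi. Minimizing effective resistance of a graph. *SIAM Review*, 2008.

M. Hanawal, V. Saligrama, M. Valko, and R. Munos. Cheap bandits. *ICML*, 2015.

M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. *ALT*, 2008.

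V. Kalofolias. How to learn a graph from smooth signals. *AISTATS*, 2016.

J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng. Metric uniformization and spectral bounds for graphs. *Geometric and Functional Analysis*, 2011.

R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

T. Kocák and A. Garivier. Best arm identification in spectral bandits. *IJCAI*, 2020.

T. Kocák, R. Munos, B. Kveton, S. Agrawal, and M. Valko. Spectral bandits. *Journal of Machine Learning Research*, 21, 2020. arXiv:2604.25272.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.

B. Nadler, N. Srebro, and X. Zhou. Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. *NeurIPS*, 2009.

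Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé, and N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. *IEEE Transactions on Signal and Information Processing over Networks*, 2021.

G. Pisier. Some applications of the metric entropy condition to harmonic analysis. *Lecture Notes in Mathematics* 995, 1983.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

J. Sun, S. Boyd, L. Xiao, and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 2006.

M. Talagrand. Sample boundedness of stochastic processes under increment conditions. *Annals of Probability*, 1990.

P. K. Thaker, M. Malu, N. Rao, and G. Dasarathy. Maximizing and satisficing in multi-armed bandits with graph information. *NeurIPS*, 2022.

M. Valko, R. Munos, B. Kveton, and T. Kocák. Spectral bandits for smooth graph functions. *ICML*, 2014.

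U. von Luxburg, A. Radl, and M. Hein. Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research*, 2014.

D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
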